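\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\varepsilon}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Small Test Error at Every Local Minimum\\ of ReLU Networks of Polylogarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Sun and Srikant proved that all local minima of a two-layer ReLU classifier with neuron-wise weight decay have small test error once the width exceeds the number $n$ of samples. We ask how many neurons such a guarantee needs. We modify the weight decay in an explicit way and show that, for the logistic loss, width $\cO(\gamma^{-2}\ln^2 n)$ suffices in every input dimension. Here $\gamma$ is the margin with which some network, of any width, separates all but $E$ samples. Every local minimum then has test error $\cO(E/(\gamma n))+\widetilde{\cO}(1/(\gamma^2n))$, where the second term was previously $\widetilde{\cO}(1/(\gamma\sqrt n))$. The width is optimal up to logarithmic factors. We also prove that a modification is unavoidable: under quadratic weight decay, for every choice of coefficients, bad local minima occur at width $(1-\e)n$ on noiseless data with margin $\Omega(\e)$. Finally, we give a descent algorithm that reaches a point with the same error guarantee.
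\end{abstract}

\section{Introduction}

A strong way to explain the success of neural network training is to show that \emph{every} local minimum of the training objective predicts well. Such a statement does not depend on the initialization or on the path of the optimizer. Liang, Sun and Srikant~\cite{LSS} proved one for two-layer ReLU networks. They assume only that some normalized network separates all but $E$ of the $n$ samples with margin $\gamma$, and they give each neuron its own weight decay coefficient. Suppose that there are at least $n+1$ neurons (per patch, in the convolutional case) and that the coefficients avoid a null set depending on the data. Then, with the decay suitably scaled and with probability $1-\delta$, all local minima have test error
\begin{equation}\label{eq:old}
\cO\left(\frac{E}{\gamma n}+\frac{\ln n}{\gamma\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{n}}\right).
\end{equation}

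The width $n+1$ comes from a dimension count that forces a neuron to vanish. It grows with the sample even when four neurons can separate the data. Can all local minima be good at a width determined by the margin instead?

We show that they can, under the same assumption on the data. We spread the coefficients over a geometric range, and we make the decay slightly stronger on neurons that are very close to zero. For the logistic loss, our results are as follows.
\begin{itemize}
\item With $\cO(\gamma^{-2}\ln^2 n)$ neurons per patch, every local minimum has test error
\begin{equation}\label{eq:new}
\cO\left(\frac{E}{\gamma n}+\frac{\ln^5 n}{\gamma^2 n}+\frac{\ln(1/\delta)}{n}\right)
\end{equation}
(Theorems~\ref{thm:train} and~\ref{thm:test}). The coefficients are explicit and there is no exceptional set. This width is $o(n)$ whenever~\eqref{eq:old} is $o(1)$.
\item For the objective of~\cite{LSS} itself, the rate~\eqref{eq:new} holds at width $n+1$ (Theorem~\ref{thm:quad}). However, that width cannot be reduced by any constant factor, whichever coefficients are used (Theorem~\ref{thm:lower}).
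\item No regularizer can improve on the width $\gamma^{-2}$ by more than logarithmic factors (Proposition~\ref{prop:count}).
\end{itemize}
Our upper bounds apply to all the losses considered in~\cite{LSS}, at a width that depends on the curvature of the loss.

\subsection{Relationship to prior work}

\begin{itemize}
\item \emph{Landscapes under weight decay.} The closest work is~\cite{LSS}. We take from it the model, the use of unequal coefficients, and the estimates in Lemma~\ref{lem:basic}. The use of a vanishing neuron as a certificate also appears in~\cite{HV}. At width of order $n$ there are no spurious valleys~\cite{WLP}. For the square loss, most activation regions contain a global minimum and no spurious one at width roughly $\min\{n^d,2^n\}$~\cite{BBEL}. These widths are at least linear in $n$. We know of no earlier guarantee for all local minima at polylogarithmic width under a general margin assumption.

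\item \emph{Neural tangent kernel.} Gradient descent from a random initialization achieves small test error at polylogarithmic width when the tangent kernel separates the data~\cite{JT}. The dependence of the width on the kernel margin was improved in~\cite{MOSW}, and rates of order $1/n$ were obtained in~\cite{LLGY}. These results use a different margin and concern one trajectory. They do not exclude bad local minima elsewhere.

\item \emph{Concave penalties.} As a function of the squared norm of a neuron, our penalty is a linear term plus the minimax concave penalty of~\cite{Zhang}. It is known in sparse estimation that second-order conditions for such penalties exclude small nonzero coordinates~\cite{LYLY,LYL}, and we borrow this idea. Pieper and Petrosyan~\cite{PP} use penalties of this kind for shallow networks and prove that local solutions are finite and fit the data. Their width is a free variable, so a new neuron can always be inserted. At a fixed width this may be impossible. Our new step combines the exclusion of small neurons with geometrically spaced coefficients and an entropy bound, which limits the number of occupied neurons at the relevant scale.

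\item \emph{Boosting and fast rates.} Boosting~\cite{FS} builds a classifier from $\cO(\gamma^{-2}\ln n)$ weak learners. It was used in~\cite{ZLWJ} to train networks in polynomial time at constant margin. Our algorithm belongs to this family, and we do not claim that its type of running time is new. The step from training error and norm bounds to a $1/n$ rate uses a theorem of~\cite{SST}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\textbf{Networks.} We use the model of~\cite{LSS}. Fix masks $\phi_1,\dots,\phi_P\in\{0,1\}^d$, each with at most $r$ ones, and let $\odot$ be the coordinatewise product. A network with $M$ neurons per mask has width $m=PM$ and output
\[
f(x;\bt)=\sum_{k=1}^P\sum_{j=1}^M a_{kj}\big(w_{kj}^\top(x\odot\phi_k)\big)_+ .
\]
A fully connected network (FNN) has $P=1$ and $\phi_1=\bm 1$, and we then drop the index $k$. The convolutional network (CNN) of~\cite{LSS} has $P=d-r+1$ sliding windows as masks. All vector norms are Euclidean. The \emph{size} of a neuron is
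\[
t_{kj}=\tfrac12\big(a_{kj}^2+\|w_{kj}\|^2\big).
\]
It bounds the absolute value of the neuron's output on the unit ball.

\textbf{Loss and error.} The samples are $(x_i,y_i)\in\R^d\times\{-1,1\}$ for $i\in[n]$, with $n\ge3$. The training error $R_n(\bt)$ is the fraction of samples with $y_if(x_i;\bt)\le0$, and the test error is $R(\bt)=\mathbb P(Yf(X;\bt)\le0)$. The objective of~\cite{LSS} is
\[
Q_n(\bt;\bl)=\sum_{i=1}^n\ell(-y_if(x_i;\bt))+\sum_{k,j}\lambda_{kj}t_{kj}.
\]

\textbf{Sample weights and correlations.} Fix a decay level $\lambda_0\in(0,n/e]$ and put $\Lambda=\ln(n/\lambda_0)\ge1$. To a point $\bt$ we associate
\[
q_i=\ell'(-y_if(x_i;\bt)),\qquad S=\lambda_0+\sum_{i=1}^n q_i,\qquad g_k(w)=\sum_{i=1}^n q_iy_i\big(w^\top(x_i\odot\phi_k)\big)_+,
\]
together with $G_k=\max_{\|u\|\le1}|g_k(u)|$ and $G=\max_kG_k$. By definition,
\begin{equation}\label{eq:identity}
\sum_{k,j}a_{kj}\,g_k(w_{kj})=\sum_{i=1}^n q_iy_if(x_i;\bt).
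\end{equation}
Constants in $\cO(\cdot)$ depend only on $\ell$.

\section{Assumptions}

Both assumptions are those of~\cite{LSS}. We make explicit the conditions $\ell\ge0$ and $\ell'(0)>0$, which are used there as well.

\begin{assumption}[Loss function]\label{as:loss}
The loss $\ell$ is nonnegative and twice differentiable, with $\ell'(0)>0$. There is $\alpha>0$ such that $0\le\ell'(z)\le\min\{1,e^{\alpha z}\}$ and $0\le\ell''(z)\le1$ for all $z$.
\end{assumption}

We measure the curvature of the loss by any number $\beta\ge\alpha$ such that
\begin{equation}\label{eq:beta}
\ell''(z)\le\beta\big(\ell'(z)+\lambda_0/n\big)\qquad\text{for all }z.
\end{equation}
\textbf{Remark:} This is not a further restriction, because $\beta=\max\{\alpha,n/\lambda_0\}$ always works. For the logistic loss $\ell(z)=\ln(1+e^z)$ we can take $\alpha=\beta=1$.

\medskip
Let $\mathcal H$ consist of all finite sums $\sum_l c_l(u_l^\top(x\odot\phi_{k_l}))_+$ with $\sum_l|c_l|\le1$ and $\|u_l\|=1$.

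\begin{assumption}[Dataset]\label{as:data}
All inputs satisfy $\|x_i\|\le1$. There are $\gamma\in(0,1]$ and $h\in\mathcal H$ such that $y_ih(x_i)\ge\gamma$ for all but at most $E$ indices $i$.
\end{assumption}

\section{Narrow Networks Whose Local Minima All Memorize and Generalize}

Choose any $\eta\in(0,1]$ and set
\[
\lambda_j=\lambda_0\,e^{j\Lambda/M}\quad(j\in[M]),\qquad
\kappa=3\Lambda\sqrt{\frac{\beta}{\alpha\eta M}},\qquad \tau=\frac{\eta\kappa}{\beta}.
\]
The coefficients thus increase geometrically from $\lambda_0$ to $n$. Define $\rho$ by $\rho(0)=0$ and $\rho'(t)=1+\eta(1-t/\tau)_+$. Our objective is
\begin{equation}\label{eq:L}
L_n(\bt)=\sum_{i=1}^n\ell(-y_if(x_i;\bt))+\sum_{k,j}\lambda_j\,\rho(t_{kj}).
\end{equation}
On each neuron, the gradient of this regularizer is that of quadratic weight decay times a factor in $[1,1+\eta]$. The factor equals $1$ as soon as the neuron has size $\tau$.

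\begin{theorem}[Memorization]\label{thm:train}
Let Assumptions~\ref{as:loss} and~\ref{as:data} hold, and let
\begin{equation}\label{eq:width}
M\ge 156^2\cdot\frac{\beta}{\alpha\eta}\cdot\frac{\ln^2(n/\lambda_0)}{\gamma^2}.
\end{equation}
Then $L_n$ is coercive, and each of its local minima $\bt^*$ satisfies
\begin{equation}\label{eq:train}
R_n(\bt^*)\le\frac{27\lambda_0+4E}{\ell'(0)\,\gamma n}.
\end{equation}
\end{theorem}

\begin{theorem}[Generalization]\label{thm:test}
Let Assumption~\ref{as:loss} hold, and let the samples be i.i.d.\ with $\|X\|\le1$ almost surely. With probability at least $1-\delta$ the following is true. Whenever Assumption~\ref{as:data} and~\eqref{eq:width} hold, every local minimum $\bt^*$ of $L_n$ satisfies
\begin{equation}\label{eq:test}
R(\bt^*)=\cO\left(\frac{\lambda_0+E}{\gamma n}+\Delta\Big(\Big(1+\frac E{\lambda_0}\Big)\frac{\Lambda}{\gamma}\Big)\right),
\end{equation}
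where
\[
\Delta(B)=\min\left\{\frac{B^2\ln^3n+\ln(1/\delta)}{n},\ \sqrt{\frac{B^2+\ln(1/\delta)}{n}}\right\}.
\]
\end{theorem}

\noindent\textbf{Remarks:} Both theorems are proved in Appendix~\ref{app:local}. We have not optimized the constants. Take $\eta=1$ below.

(1) For $\lambda_0\ge1$, the second entry of $\Delta$ recovers the bound of~\cite[Theorem~2]{LSS}. The first entry gives~\eqref{eq:new} when $\lambda_0$ is of order $1+E$.

(2) For the logistic loss and $\lambda_0\ge1$, a width of $\cO(\gamma^{-2}\ln^2n)$ per mask suffices. With $\lambda_0=\e\gamma n$, the training error is $\cO(\e+E/(\gamma n))$ at width $\cO(\gamma^{-2}\ln^2(1/(\e\gamma)))$ per mask, which depends on neither $n$ nor $d$.

(3) For an arbitrary loss satisfying Assumption~\ref{as:loss}, the choice $\lambda_0=\sqrt n\ln n$ gives~\eqref{eq:old} at width $\cO(\gamma^{-2}\sqrt n\ln n)$ per mask.

(4) The regularizer is defined without reference to $\gamma$ or to the sample points. One objective serves all margins allowed by~\eqref{eq:width}.

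\section{What Can Quadratic Weight Decay Achieve?}

The faster rate does not require a new regularizer.

\begin{theorem}\label{thm:quad}
In the setting of Theorem~\ref{thm:test}, replace~\eqref{eq:width} by $M\ge n+1$. For all $\bl\in(\lambda_0/2,\lambda_0)^m$ outside a null set depending on the sample, every local minimum of $Q_n(\cdot\,;\bl)$ satisfies~\eqref{eq:test}.
\end{theorem}

The proof, in Appendix~\ref{app:local}, combines the dimension count of~\cite{LSS} with~\cite{SST}. The smaller width, on the other hand, is out of reach for $Q_n$.

\begin{theorem}\label{thm:lower}
Consider an FNN with the logistic loss.
\begin{itemize}
\item[(1)] Let $\e\in(0,1/4)$, let $n$ be sufficiently large in terms of $\e$, and let $1\le m\le(1-4\e)n$. For every $\bl\in(0,\infty)^m$ there is a dataset of $n$ points, satisfying Assumption~\ref{as:data} with $\gamma=\e/2000$ and $E=0$, with the following property. For all $\bl'$ in a neighborhood of $\bl$, the loss $Q_n(\cdot\,;\bl')$ has a local minimum that either is the zero network or has $y_if(x_i)<0$ on at least $\e n$ samples.
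\item[(2)] Let $\lambda_0\ge\ln n$ and $1\le m\le n/(100\lambda_0)$. There is a distribution with $\|X\|\le1$ and $Yh(X)\ge1/12$ almost surely, for some $h\in\mathcal H$, such that the following holds with probability $1-\cO(1/n)$. For every $\bl\in(0,\lambda_0]^m$, the loss $Q_n(\cdot\,;\bl)$ has a local minimum with test error at least $1/6$, however ties are broken. This remains true if each $t_j$ in the regularizer is replaced by $\rho(t_j)$, for any $\tau\le1$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remarks:} See Appendix~\ref{app:lower} for the proof. In both parts the separating network has four neurons, and the input dimension may grow with $m$ and $n$. A neighborhood is not a null set, so part (1) shows that the threshold $n+1$ in~\cite[Theorem~1]{LSS} is asymptotically sharp. Moreover, neither of our two modifications suffices alone. Part (1) rules out spreading the coefficients without using $\rho$, and part (2) rules out using $\rho$ with coefficients in the range of~\cite{LSS}.

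\medskip
A standard counting argument, given in Appendix~\ref{app:count}, shows that the power of $\gamma$ in~\eqref{eq:width} is optimal for any training method.

\begin{proposition}\label{prop:count}
There are a constant $c>0$ and arbitrarily small $\gamma$ for which some dataset satisfies Assumption~\ref{as:data} with $E=0$, while every FNN of width at most $c\gamma^{-2}/\ln^{11/2}(1/\gamma)$ has training error at least $1/4$ on it.
\end{proposition}

\section{Which Other Points Memorize and Generalize?}

Only two consequences of local minimality are needed. We call $\bt$ \emph{admissible} if
\begin{itemize}
\item[(A)] $\sum_{k,j}\lambda_jt_{kj}\le\sum_iq_iy_if(x_i;\bt)+\lambda_0/\alpha$, and
\item[(B)] $G_k\le13\lambda_j$ for every neuron $(k,j)$ with $t_{kj}<\tau/2$ and $\lambda_j>\kappa S$.
\end{itemize}

\begin{theorem}\label{thm:other}
Let Assumption~\ref{as:loss} hold, let $\|x_i\|\le1$ for all $i$, and let $\kappa\le1$. Every admissible point satisfies
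\begin{equation}\label{eq:key}
G\le26\max\{\lambda_0,\kappa S\}.
\end{equation}
Under the hypotheses of Theorems~\ref{thm:train} and~\ref{thm:test} respectively, the bounds~\eqref{eq:train} and~\eqref{eq:test} hold at all admissible points.
\end{theorem}

\noindent\textbf{Remark:} The proof is in Appendix~\ref{app:other}. At a local minimum, the idea is as follows. If $G_k$ is large, look at the neurons whose coefficient is a small constant multiple of $G_k$. Geometric spacing provides about $M/\Lambda$ of them, whatever $G_k$ is. They cannot vanish, since a vanishing neuron could grow in a profitable direction. They cannot be tiny either, since the concavity of $\rho$ would outweigh the curvature of the loss. Each therefore contributes at least about $\tau G_k$ to the left side of (A), whereas the right side is always $\cO(\Lambda S)$.

\section{A Descent Algorithm}

\subsection{Algorithm}

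The algorithm repairs whichever of (A) and (B) fails. Put $B_0=n\ell(0)/\lambda_0$ and $\xi=\min\{1,\lambda_0/(\alpha nB_0^2)\}$. Start at $\bt=0$ and repeat the following iteration.
\begin{enumerate}
\item If (A) fails, replace $\bt$ by $\sqrt{1-\xi}\,\bt$ and begin the next iteration.
\item For each $k$, find a unit vector $u_k$ with $|g_k(u_k)|\ge G_k-\kappa S$, by the search in Appendix~\ref{app:alg}.
\item Look for a neuron $(k,j)$ with $t_{kj}<\tau/2$ and $\kappa S<\lambda_j<|g_k(u_k)|/12$. If there is none, output $\bt$. Otherwise, for one such neuron, set $a_{kj}=\sqrt\tau\operatorname{sgn}g_k(u_k)$ and $w_{kj}=\sqrt\tau\,u_k$.
\end{enumerate}

\subsection{Performance and Complexity}

We work in real arithmetic, with evaluations of $\ell'$ and eigendecompositions at polynomial cost.

\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{as:loss} and~\ref{as:data} hold, let $\lambda_0\ge1$, and let $M$ be the least integer satisfying~\eqref{eq:width}. Every update decreases $L_n$, and the algorithm outputs an admissible point in time
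\[
\mathrm{poly}(n,d,m)\cdot(2/\gamma)^{\cO(\min\{r,\gamma^{-2}\})}.
\]
In particular, Theorem~\ref{thm:other} applies to the output.
\end{theorem}

\noindent\textbf{Remark:} The proof is in Appendix~\ref{app:alg}. The running time in~\cite{LSS} contains the factor $n^{r/2}$, and their faster method for FNNs assumes a kernel margin. Here the degree in $n$ and $d$ is an absolute constant for both architectures. For FNNs the time is still exponential in $\gamma^{-2}$, as in~\cite{ZLWJ}.

\section{Conclusions}

The width at which all local minima classify well depends sharply on the regularizer. For the logistic loss it is essentially $n$ under quadratic weight decay, even at constant margin, and it is $\cO(\gamma^{-2}\ln^2n)$ under the regularizer in~\eqref{eq:L}. We have not improved the noise term $E/(\gamma n)$ of~\cite{LSS}, and we leave open the exact logarithmic factors in the width and in the test error.

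\begin{thebibliography}{99}\small
\bibitem{BM} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 2002.
\bibitem{BBEL} E.~Boursier, M.~Bowditch, M.~Englert and R.~Lazi\'c. Favorability of loss landscape with regularization requires both large overparametrization and initialization. \emph{TMLR}, 2026. arXiv:2505.22578.
\bibitem{CS} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NIPS}, 2009.
\bibitem{FS} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 1997.
\bibitem{HV} B.~Haeffele and R.~Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
\bibitem{JT} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.
\bibitem{LLGY} Y.~Li, Y.~Lei, Z.-C.~Guo and Y.~Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. arXiv:2510.02779.
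\bibitem{LSS} S.~Liang, R.~Sun and R.~Srikant. Achieving small test error in mildly overparameterized neural networks. arXiv:2104.11895.
\bibitem{LYLY} H.~Liu, T.~Yao, R.~Li and Y.~Ye. Folded concave penalized sparse linear regression: sparsity, statistical performance, and algorithmic theory for local solutions. \emph{Math.\ Programming}, 2017.
\bibitem{LYL} H.~Liu, Y.~Ye and H.~Y.~Lee. High-dimensional learning under approximate sparsity with applications to nonsmooth estimation and regularized neural networks. arXiv:1903.00616.
\bibitem{MOSW} A.~Munteanu, S.~Omlor, Z.~Song and D.~Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. arXiv:2206.12802.
\bibitem{PP} K.~Pieper and A.~Petrosyan. Nonconvex regularization for sparse neural networks. arXiv:2004.11515.
\bibitem{SST} N.~Srebro, K.~Sridharan and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896. Conference version in \emph{NIPS}, 2010.
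\bibitem{WLP} Y.~Wang, J.~Lacotte and M.~Pilanci. The hidden convex optimization landscape of two-layer ReLU neural networks. arXiv:2006.05900.
\bibitem{Zhang} C.-H.~Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann.\ Statist.}, 2010.
\bibitem{ZLWJ} Y.~Zhang, J.~Lee, M.~Wainwright and M.~Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.
\end{thebibliography}

\appendix

\section{Two Lemmas}

Both lemmas hold at every $\bt$ and do not involve the regularizer. The first collects estimates from~\cite{LSS}.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:loss}:
\begin{itemize}
\item[(1)] $\sum_iq_iy_if(x_i;\bt)+\lambda_0/\alpha\le2\Lambda S/\alpha$;
\item[(2)] $R_n(\bt)\le S/(\ell'(0)n)$;
\item[(3)] if Assumption~\ref{as:data} also holds, then $\gamma S\le G+\lambda_0+2E$.
\end{itemize}
\end{lemma}

\begin{proof}
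(1) If $q_i>0$, then $\alpha y_if(x_i;\bt)\le\ln(1/q_i)$. Since $\ln z\le z$,
\[
\alpha q_iy_if(x_i;\bt)\le\Lambda q_i+q_i\ln(e^{-\Lambda}/q_i)\le\Lambda q_i+\lambda_0/n.
\]
The final bound also holds when $q_i=0$. Sum over $i$ and use $\Lambda\sum_iq_i+2\lambda_0\le2\Lambda S$.

(2) A sample with $y_if(x_i;\bt)\le0$ has $q_i\ge\ell'(0)$.

(3) The definition of $\mathcal H$ gives $\sum_iq_iy_ih(x_i)\le G$. Since $q_i\le1$ and $|h(x_i)|\le1$, the same sum is at least $\gamma\sum_iq_i-2E\ge\gamma S-\lambda_0-2E$.
\end{proof}

\begin{lemma}\label{lem:gen}
Let Assumption~\ref{as:loss} hold, and let the samples be i.i.d.\ with $\|X\|\le1$. With probability at least $1-\delta$, simultaneously for all $B\ge1$ and all networks with $\sum_{k,j}t_{kj}\le B$,
\[
R(\bt)=\cO\big(S/n+\Delta(B)\big).
\]
\end{lemma}

\begin{proof}
Choose $z_0>0$ with $\ell'(-z_0)>0$. Let $\varphi(z)$ equal $1$ for $z\le0$, $\cos^2(\pi z/(2z_0))$ on $[0,z_0]$, and $0$ for $z\ge z_0$. Both $\varphi$ and $\varphi'$ are Lipschitz, and
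\[
\mathbb I\{z\le0\}\le\varphi(z)\le\ell'(-z)/\ell'(-z_0).
\]
Write $\Phi(f)=\mathbb E\varphi(Yf(X))$ and let $\hat\Phi(f)$ be its empirical version. Then $R\le\Phi$ and $\hat\Phi=\cO(S/n)$.

For a class $\mathcal F$, let $\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}|\frac1n\sum_i\sigma_if(x_i)|$, where the $\sigma_i$ are independent uniform signs. We use two known bounds. Each holds for all $f\in\mathcal F$ with probability at least $1-\delta'$, with $C$ depending only on $\varphi$:
\[
\Phi(f)\le C\Big(\hat\Phi(f)+\mathfrak R_n^2\ln^3n+\frac{\ln(1/\delta')}n\Big),\qquad
\Phi(f)\le\hat\Phi(f)+C\Big(\mathfrak R_n+\sqrt{\frac{\ln(2/\delta')}n}\Big).
\]
The first is~\cite[Theorem~1]{SST}, for bounded nonnegative losses with Lipschitz derivative, followed by the AM--GM inequality. The second is the Rademacher bound for bounded Lipschitz losses~\cite{BM}.

A mask can be absorbed into the weight vector. Hence the networks of total size at most $B$ lie in $B$ times the absolutely convex hull of $\{x\mapsto(u^\top x)_+:\|u\|\le1\}$. By the contraction inequality, this class has $\mathfrak R_n\le2B/\sqrt n$. Apply both bounds for each integer $B\ge1$ with $\delta'=2^{-B-1}\delta$, take a union bound, and round a general $B$ up.
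\end{proof}

\section{Proof of Theorem~\ref{thm:other}}\label{app:other}

\begin{proof}
Condition (A) and Lemma~\ref{lem:basic}(1) give
\begin{equation}\label{eq:budget}
\sum_{k,j}\lambda_jt_{kj}\le2\Lambda S/\alpha.
\end{equation}
Suppose that $G_k>26\max\{\lambda_0,\kappa S\}$ for some $k$. Since $G_k\le n$, the interval $[G_k/26,G_k/13)$ lies inside $(\lambda_0,n)$. The numbers $\ln\lambda_j$ have spacing $\Lambda/M$, and $\kappa\le1$ implies $M\ge9\Lambda$. So the number of indices $j$ with $\lambda_j$ in this interval is at least
\[
\lfloor M\ln2/\Lambda\rfloor\ge M/(2\Lambda).
\]
Each of them satisfies $\lambda_j>\kappa S$ and $G_k>13\lambda_j$, so (B) forces $t_{kj}\ge\tau/2$. By~\eqref{eq:budget},
\[
\frac M{2\Lambda}\cdot\frac{G_k}{26}\cdot\frac\tau2\le\frac{2\Lambda S}\alpha.
\]
The definitions of $\kappa$ and $\tau$ give $\alpha M\tau\kappa=9\Lambda^2$. Therefore $G_k\le\frac{208}9\kappa S<26\kappa S$, a contradiction. This proves~\eqref{eq:key}.

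Condition~\eqref{eq:width} says exactly that $\kappa\le\gamma/52$. By~\eqref{eq:key} and Lemma~\ref{lem:basic}(3),
\[
\gamma S\le\max\{26\lambda_0,\gamma S/2\}+\lambda_0+2E,\qquad\text{and hence}\qquad S\le\frac{27\lambda_0+4E}\gamma.
\]
Lemma~\ref{lem:basic}(2) now gives~\eqref{eq:train}. Since $\lambda_j\ge\lambda_0$, inequality~\eqref{eq:budget} also gives
\[
\sum_{k,j}t_{kj}\le\frac{2\Lambda S}{\alpha\lambda_0}\le\frac{54}\alpha\Big(1+\frac E{\lambda_0}\Big)\frac\Lambda\gamma,
\]
and~\eqref{eq:test} follows from Lemma~\ref{lem:gen}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:train}, \ref{thm:test} and~\ref{thm:quad}}\label{app:local}

\begin{proof}[Proof of Theorems~\ref{thm:train} and~\ref{thm:test}]
Since $\ell\ge0$ and $\rho(t)\ge t$, we have $L_n(\bt)\ge\lambda_0\|\bt\|^2/2$, so $L_n$ is coercive. By Theorem~\ref{thm:other}, it remains to show that local minima are admissible.

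Fix a local minimum and a neuron $(k,j)$, with parameters $(a,w)$ and size $t$. Let $F(s)$ be the value of $L_n$ after this neuron is multiplied by $\sqrt s$. This multiplies both its output and its size by $s$. Thus $F$ is differentiable on $(0,\infty)$, whether or not the neuron sits at a kink of the ReLU. The equation $F'(1)=0$ reads
\begin{equation}\label{eq:radial}
a\,g_k(w)=\lambda_j\,t\,\rho'(t).
\end{equation}
Summing over neurons, and using $\rho'\ge1$ and~\eqref{eq:identity}, proves (A).

Suppose that $0<t<\tau$. Then $F$ is twice differentiable near $1$. By~\eqref{eq:beta} we have $\sum_i\ell''(-y_if(x_i))\le\beta S$, and the output of the neuron is at most $t$ in absolute value. Hence
\[
0\le F''(1)\le\beta St^2-\lambda_j\eta t^2/\tau,
\]
which gives $\lambda_j\le\kappa S$. So (B) requires nothing of this neuron.

Suppose that $t=0$. Replace the neuron by $(\pm\sqrt s,\sqrt s\,u)$ with $\|u\|=1$. The right derivative of the objective at $s=0$ is $\mp g_k(u)+\lambda_j\rho'(0)$, and it must be nonnegative. Therefore
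\begin{equation}\label{eq:zero}
G_k\le\lambda_j\rho'(0).
\end{equation}
Since $\rho'(0)\le2$, this proves (B).
\end{proof}

The derivations of~\eqref{eq:radial} and~\eqref{eq:zero} also apply to $Q_n$, with $\rho'=1$ and with $\lambda_{kj}$ in place of $\lambda_j$.

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
We recall the dimension count of~\cite{LSS}. Suppose that, at a local minimum, all $M$ neurons with mask $\phi_k$ are nonzero. Write $\tilde x_i=x_i\odot\phi_k$. The rescaling $(a,w)\mapsto(ca,w/c)$ preserves $f$, so $|a_{kj}|=\|w_{kj}\|>0$. Let $A_j=\{i:w_{kj}^\top\tilde x_i>0\}$, and let $\Pi_j$ project onto the orthogonal complement of $\{\tilde x_i:w_{kj}^\top\tilde x_i=0\}$. The range of $\Pi_j$ contains $w_{kj}$, and the objective is differentiable at $w_{kj}$ along this subspace. Thus
\[
\lambda_{kj}w_{kj}=a_{kj}\Pi_j\sum_{i\in A_j}q_iy_i\tilde x_i,\qquad\text{so}\qquad
\lambda_{kj}=\Big\|\Pi_j\sum_{i\in A_j}q_iy_i\tilde x_i\Big\|.
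\]
For a given sample there are finitely many choices of $(A_j,\Pi_j)_{j\le M}$. Hence $(\lambda_{kj})_{j\le M}$ lies in a finite union of Lipschitz images of $\R^n$, which is null because $M>n$.

For all other $\bl$, every mask has a vanishing neuron at every local minimum. Then~\eqref{eq:zero} gives $G\le\lambda_0$, and Lemma~\ref{lem:basic}(3) gives $S\le2(\lambda_0+E)/\gamma$. By~\eqref{eq:radial}, \eqref{eq:identity} and Lemma~\ref{lem:basic}(1), the total size is at most $4\Lambda S/(\alpha\lambda_0)$. Now apply Lemma~\ref{lem:gen}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $x(1),x(2)$ for the first two coordinates of an input, and split weight vectors accordingly as $w=(p_1,p_2,v)$. Both constructions are separated by the four-neuron network
\[
h(x)=\tfrac16\big(x(1)-2|x(2)|\big)\in\mathcal H.
\]
To verify that a point $\bt^*$ is a local minimum, compute $g$ at $\bt^*$ and define
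\[
\psi_j(a,w)=\tfrac{\lambda_j}2\big(a^2+\|w\|^2\big)-a\,g(w).
\]
The tangent inequality for the strictly convex function $\ell$ gives, for all $\bt$,
\begin{equation}\label{eq:tangent}
Q_n(\bt;\bl)-Q_n(\bt^*;\bl)\ge\sum_j\big[\psi_j(a_j,w_j)-\psi_j(a_j^*,w_j^*)\big].
\end{equation}
Equality holds only if the two networks agree on all samples.

Suppose that $w_j^*=a_j^*u_j$, with $a_j^*>0$ and $\|u_j\|=1$. Suppose also that $g(w)\le\lambda_ju_j^\top w$ near $w_j^*$, with equality at $w_j^*$. Then
\begin{equation}\label{eq:trap}
\psi_j(a_j^*,w_j^*)=0,\qquad \psi_j(a,w)\ge\tfrac{\lambda_j}2\|w-au_j\|^2\quad\text{near }(a_j^*,w_j^*).
\end{equation}

\subsection{Proof of Part (1)}

We build a trap for each neuron whose coefficient is not too large. The traps share $\cO(\ln n)$ vectors that encode binary digits, and each needs only one sample of its own.

\textbf{Step 1: encoding the coefficients.} Put $\mu_j=8\lambda_j$. For large $n$, the interval $[(\e n/8)^2,(\e n/4)^2]$ contains more than $m$ integers. Choose one of them, $T$, such that no $\mu_j^2$ lies in $(T,T+1]$. Set
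\[
J=\{j:\mu_j^2\le T\},\qquad K=\lceil3\log_2n\rceil,\qquad\nu=2^{-K}T,
\]
and note that $2m\nu\le1$. For $j\in J$, write
\[
\mu_j^2=\nu\sum_{b\in D_j}2^b+\nu_j,\qquad D_j\subseteq\{0,\dots,K-1\},\quad0<\nu_j\le\nu.
\]
Let $I$ consist of the digits $0,\dots,K-1$ and one new index $\hat\jmath$ for each $j\in J$. Put $A_j=D_j\cup\{\hat\jmath\}$.

Consider the symmetric matrix indexed by $I$ with all off-diagonal entries equal to $-\chi$, with diagonal entry $2^b\nu$ at a digit $b$, and with diagonal entry $\nu_j+\chi|A_j|(|A_j|-1)$ at $\hat\jmath$. Take $\chi>0$ so small that all diagonal entries exceed $|I|\chi$ and those at the indices $\hat\jmath$ are at most $2\nu$. The matrix is then positive definite, so it is the Gram matrix of vectors $(\zeta_l)_{l\in I}$. Write $\zeta_A=\sum_{l\in A}\zeta_l$. By construction:
\begin{itemize}
\item $\|\zeta_{A_j}\|=\mu_j$ for $j\in J$;
\item $\zeta_{A_j}^\top\zeta_l$ is positive for $l\in A_j$ and negative for $l\notin A_j$;
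\item $\|\zeta_A\|^2\le\sum_{l\in I}\|\zeta_l\|^2\le T+1$ for every $A\subseteq I$.
\end{itemize}
Therefore the function $H(v)=\sum_{l\in I}(v^\top\zeta_l)_+$ satisfies
\begin{equation}\label{eq:H}
H(v)\le\sqrt{T+1}\,\|v\|\ \text{ for all }v,\qquad H(v)=\zeta_{A_j}^\top v\ \text{ near each positive multiple of }\zeta_{A_j}.
\end{equation}

\textbf{Step 2: the dataset.} Let $s=\lceil\e n\rceil$ and $\sigma=1/40$. For large $n$,
\[
\sum_{l\in I}\big\lceil\|\zeta_l\|\big\rceil\le K+\frac{\sqrt T}{\sqrt2-1}+m\le K+0.61\e n+(1-4\e)n\le n-3s.
\]
So we can choose integers $n_l\ge\|\zeta_l\|$ with sum $n-3s$. Define labeled vectors $(z_i,y_i)_{i\le n}$ as follows:
\begin{itemize}
\item with label $+1$, take $n_l$ copies of $(\e\sigma,0,\zeta_l/n_l)$ for each $l\in I$;
\item with label $-1$, take $s$ copies of each of $(\sigma,\sigma,0)$, $(\sigma,-\sigma,0)$ and $(-\sigma,0,0)$.
\end{itemize}
Let $\tilde g(w)=\sum_iy_i(w^\top z_i)_+$. The positive samples add an amount between $0$ and $H(v)+n\e\sigma(p_1)_+$. The negative samples subtract at least $2s\sigma(p_1)_+$ and at most $3\sqrt2\,s\sigma\|w\|$, and $3\sqrt2\,s\sigma\le\sqrt T$ for large $n$. Hence
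\begin{equation}\label{eq:gtilde}
-\sqrt T\,\|w\|\le\tilde g(w)\le H(v),\qquad\tilde g(0,0,v)=H(v).
\end{equation}

For $j\in J$, put $u_j=(0,0,\zeta_{A_j}/\mu_j)$ and $(a_j^*,w_j^*)=m^{-1/2}(1,u_j)$. Set all other neurons of $\bt^*$ to zero. Then $|f(z_i;\bt^*)|\le\|z_i\|\le2$. The continuous function $c\mapsto c\,\ell'(-cy_if(z_i;\bt^*))$ is less than $1/8$ at $c=1/8$, and at least $\ell'(-1)/2>1/8$ at $c=1/2$. Let $c_i$ be the first point of $[1/8,1/2]$ at which it equals $1/8$.

Our inputs are $x_i=c_iz_i$. They satisfy $\|x_i\|\le1$ and $y_ih(x_i)\ge\e\sigma/48>\e/2000$. By homogeneity, $q_ix_i=z_i/8$ at $\bt^*$, so $g=\tilde g/8$.

\textbf{Step 3: $\bt^*$ is a strict local minimum.} By~\eqref{eq:H} and~\eqref{eq:gtilde}, we have $G\le\sqrt{T+1}/8<\lambda_j$ for $j\notin J$. For these $j$, the function $\psi_j$ is positive away from the origin. For $j\in J$, the same two displays show that~\eqref{eq:trap} holds. By~\eqref{eq:tangent}, $\bt^*$ is a local minimum.

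Consider a nearby point with the same objective value. Its neurons outside $J$ vanish, it has $w_j=a_ju_j$ for $j\in J$, and it has the same outputs on the samples. Only neuron $j$ is active on a sample of index $\hat\jmath$. This forces $a_j^2=(a_j^*)^2$, so the point is $\bt^*$.

\textbf{Step 4: perturbation.} If $J$ is empty, then $\bt^*=0$, and Step 3 applies to all $\bl'$ near $\bl$. Otherwise fix $j_0\in J$ and add $\omega u_{j_0}$ to every negative input, where $\omega>0$ is small. The inputs stay in the unit ball and the values of $h$ do not change.

Take a closed ball around $\bt^*$ on which $\bt^*$ is the unique minimizer of the unperturbed objective. As $(\omega,\bl')\to(0,\bl)$, the perturbed objectives converge uniformly on this ball. Their minimizers on the ball therefore converge to $\bt^*$, and are local minima once $(\omega,\bl')$ is close enough to $(0,\bl)$. At such a minimum, \eqref{eq:radial} gives $\lambda_j't_j=a_jg(w_j)\le Gt_j$. For $j\notin J$, continuity gives $G<\lambda_j'$, so $t_j=0$. The remaining neurons have $a_j>0$, and $w_{j_0}^\top u_{j_0}>0$.

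Before the perturbation, the origin was a convex combination of the three distinct negative inputs. The same combination now equals $\omega u_{j_0}$. So neuron $j_0$ is strictly active on one of the three, and $f>0$ on all $s\ge\e n$ copies of it. Fixing a small enough $\omega>0$ completes the proof.\qed

\subsection{Proof of Part (2)}

Take unit vectors $\zeta_1,\dots,\zeta_m$ with pairwise negative inner products. The distribution has the following atoms:
\begin{itemize}
\item $\frac12(1,0,\zeta_j)$ with label $+1$ and probability $1/(6m)$, for each $j\in[m]$;
\item $\frac12(1,0,0)$ with label $+1$ and probability $1/6$;
\item $\frac12(1,1,0)$ and $\frac12(1,-1,0)$ with label $-1$ and probability $1/3$ each.
\end{itemize}
Then $Yh(X)=1/12$. The number $n_j$ of samples equal to $\frac12(1,0,\zeta_j)$ has mean at least $16\lambda_0$. By the Chernoff bound, $\mathbb P(n_j<8\lambda_0)\le e^{-2\lambda_0}\le n^{-2}$. Together with Hoeffding's inequality, this shows that with probability $1-\cO(1/n)$ all $n_j\ge8\lambda_0$ and each negative atom occurs at least $n/4$ times. In that event at most $n/2$ samples are positive.

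Given $\bl$, define $t_j$ by $n_j\ell'(-t_j/2)=2\lambda_j$. Since $2\lambda_j/n_j\le1/4$, we have $t_j\ge2\ln3>1$. Put $u_j=(0,0,\zeta_j)$ and $(a_j^*,w_j^*)=\sqrt{t_j}\,(1,u_j)$. This network outputs $t_j/2$ on the $j$-th atom and $0$ on the last three atoms. Thus $q_i\le1/2$ on positive samples and $q_i=1/2$ on negative ones, and
\[
g(w)\le\sum_j\lambda_j(v^\top\zeta_j)_++\frac n8(p_1)_+-\frac n{16}\big[(p_1+p_2)_++(p_1-p_2)_+\big]\le\sum_j\lambda_j(v^\top\zeta_j)_+,
\]
with equality when $p_1=p_2=0$. Near $w_j^*$ the right side equals $\lambda_ju_j^\top w$. By~\eqref{eq:tangent} and~\eqref{eq:trap}, $\bt^*$ is a local minimum.

The network has the same output on a positive atom of mass $1/6$ and on negative atoms of mass $2/3$. Any rule based on its output therefore errs with probability at least $1/6$. Finally, all sizes exceed $1$. So for $\tau\le1$, replacing $t_j$ by $\rho(t_j)$ changes the objective near $\bt^*$ only by a constant.\qed

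\section{Proof of Proposition~\ref{prop:count}}\label{app:count}

\begin{proof}
For large $n$, choose unit vectors $x_1,\dots,x_n$ in dimension $d=\cO(\ln n)$ with $|x_i^\top x_l|\le1/2$ for $i\ne l$. Normalized random sign vectors have this property with positive probability. For a standard Gaussian vector $w$, let $\bm K_{il}=\mathbb E(w^\top x_i)_+(w^\top x_l)_+$. By~\cite{CS}, $\bm K_{il}=k(x_i^\top x_l)$, where
\[
k(s)=\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}{2\pi},\qquad k''(s)=\frac1{2\pi\sqrt{1-s^2}}.
\]
The Taylor coefficients of $k$ are nonnegative, and that of $s^{2p}$ is $\Theta(p^{-5/2})$. Every entrywise power of a Gram matrix is positive semidefinite. For $p=\lceil\log_2n\rceil$, the matrix $((x_i^\top x_l)^{2p})_{i,l}$ has smallest eigenvalue at least $1/2$, by diagonal dominance. Hence the operator norm of $\bm K^{-1}$ is $\cO(\ln^{5/2}n)$.

Given $y\in\{-1,1\}^n$, put $b(w)=\sum_i(\bm K^{-1}y)_i(w^\top x_i)_+$. Then $\mathbb E\,b(w)(w^\top x_i)_+=y_i$ for all $i$, and
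\[
\mathbb E\,|b(w)|\,\|w\|\le\sqrt{d\;y^\top\bm K^{-1}y}\le C\sqrt n\,\ln^{7/4}n=:1/\gamma.
\]
So $\gamma y$ belongs to the convex hull of the compact set $\{\pm((u^\top x_i)_+)_{i\le n}:\|u\|=1\}$. In other words, every labeling satisfies Assumption~\ref{as:data} with this $\gamma$ and $E=0$.

By Sauer's lemma, homogeneous open halfspaces in $\R^D$ cut out at most $(n+1)^D$ subsets of $n$ points. Networks of width $m$ thus have at most $(n+1)^{md}$ activation patterns. For each pattern, the outputs are linear in $(a_jw_j)_j\in\R^{md}$. So the set $\{i:f(x_i)>0\}$ takes at most $(n+1)^{2md}$ values. A uniformly random labeling agrees with a fixed one on at least $3n/4$ points with probability at most $e^{-n/8}$. If $2md\ln(n+1)<n/8$, some labeling therefore gives every network a training error above $1/4$. This covers widths up to order $n/\ln^2n$, which is of order $\gamma^{-2}/\ln^{11/2}(1/\gamma)$.
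\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
The choice of $M$ gives $\gamma/104\le\kappa\le\gamma/52$.

\textbf{The search in step 2.} Fix $k$, write $\tilde x_i=x_i\odot\phi_k$, and let $\Sigma=S^{-1}\sum_iq_i\tilde x_i\tilde x_i^\top$. This matrix has trace at most $1$ and rank at most $r$. By the Cauchy--Schwarz inequality,
\[
|g_k(u)-g_k(u')|\le S\sqrt{(u-u')^\top\Sigma(u-u')}.
\]
Let $U$ be spanned by the eigenvectors with eigenvalue above $\kappa^2/4$. Its dimension $D$ is at most $\min\{r,4/\kappa^2\}$. Projecting a maximizer of $|g_k|$ onto $U$ changes $g_k$ by at most $\kappa S/2$. If $D=0$, any unit vector therefore suffices.

Otherwise, round the coordinates of the projection in an orthonormal basis of $U$ toward zero, to multiples of $\kappa/(2\sqrt D)$. This stays in the unit ball and changes $g_k$ by at most another $\kappa S/2$. By comparing volumes, the unit ball of $U$ contains at most $(C/\kappa)^D$ such grid points, and they can be listed coordinate by coordinate. Take the best one and normalize it, or take any unit vector if it is zero. This does not decrease $|g_k|$, and gives the required $u_k$.

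\textbf{Shrinking steps.} As long as $L_n(\bt)\le L_n(0)=n\ell(0)$, the total size is at most $B_0$, so $|f(x_i)|\le B_0$. Step 1 multiplies all outputs and sizes by $1-\xi$. Since $\ell''\le1$, $\rho'\ge1$ and (A) fails, the change in $L_n$ is at most
\[
\xi\sum_iq_iy_if(x_i)+\frac{n\xi^2B_0^2}2-\xi\sum_{k,j}\lambda_jt_{kj}\le-\frac{\xi\lambda_0}{2\alpha}.
\]

\textbf{Replacement steps.} By~\eqref{eq:beta}, the function $\ln(\ell'+\lambda_0/n)$ is $\beta$-Lipschitz. Hence $\ell''(z+v)\le\beta e^{\beta|v|}(\ell'(z)+\lambda_0/n)$. Integrating twice gives, for $\beta|v|\le1$,
\[
\ell(z+v)\le\ell(z)+\ell'(z)v+\beta\big(\ell'(z)+\lambda_0/n\big)v^2.
\]
Step 3 changes each output by at most $3\tau/2$, and $3\beta\tau/2\le1$. Write $\hat G=|g_k(u_k)|$, so that $G_k\le\hat G+\kappa S$. Using $\beta\tau\le\kappa$ and $\rho(\tau)\le2\tau$, the change in $L_n$ is at most
\[
-\tau\hat G+\frac\tau2G_k+\frac94\beta S\tau^2+2\lambda_j\tau\le\tau\Big(-\frac{\hat G}2+\frac{11}4\kappa S+2\lambda_j\Big)\le-\tau\lambda_0.
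\]
The last inequality uses $\kappa S<\lambda_j<\hat G/12$.

\textbf{Termination.} By induction, every update decreases $L_n$, which stays in $[0,n\ell(0)]$. Since $1/\tau=\alpha M\kappa/(9\Lambda^2)\le\alpha M$, there are $\cO(Mn/\lambda_0)$ replacement steps. There are $\cO((n/\lambda_0)^4)$ shrinking steps. Together with the cost of the search, this gives the stated running time.

At termination (A) holds. Every neuron with $t_{kj}<\tau/2$ and $\lambda_j>\kappa S$ has $|g_k(u_k)|\le12\lambda_j$, so $G_k\le12\lambda_j+\kappa S\le13\lambda_j$. This is (B).
\end{proof}

\end{document}
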